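# Zeno-Free Boundary Stabilization of the Euler–Bernoulli Beam and a Sharp Osgood Criterion for Event-Triggered Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study event-triggered loops that sample and hold an unbounded output, such as a boundary velocity. Consider linear loops with Hölder continuous step and free responses, a continuous positive threshold, and a transfer function bounded by $C(\omega(1/\operatorname{Re}s)+|s|^{-a})$, where $a>0$ and $\omega$ is a concave modulus. We prove that all these loops are Zeno-free if and only if Osgood's condition $\int_0 d\tau/\omega(\tau)=\infty$ holds. Sufficiency extends to bounded trajectories of a class of semilinear collocated systems. The Euler–Bernoulli cantilever with a tip force has the borderline modulus $\omega(\tau)=\tau$. For regular initial states and a threshold with a positive exponential term, its event-triggered velocity feedback is Zeno-free for every positive gain, also with a Kirchhoff nonlinearity. The energy decays exponentially under explicit conditions on the threshold. On bounded time intervals, the bound on the number of events holds for Rayleigh beams uniformly in the rotational inertia.

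**Keywords:** Euler–Bernoulli beam; Rayleigh beam; Event-triggered control; Zeno behavior; Exponential stability.

## 1. Introduction

An event-triggered controller holds its input until a monitored error reaches a threshold. It can be implemented only if the updates do not accumulate in finite time, a phenomenon called Zeno behavior. For distributed damping, this question has been settled for waves (Koudohode et al., 2022), for the Euler–Bernoulli beam (Fan et al., 2025), and for abstract systems with bounded control and observation operators (Baudouin and Ervedoza, 2025; Baloul et al., 2026). Boundary inputs have been treated when the sampled quantity is a bounded functional of the state (Wakaiki and Sano, 2020; Espitia et al., 2021).

Flexible structures are usually damped by feeding back a boundary velocity, so that both the input and the output are unbounded. Event-triggered versions of this feedback were proposed by Baudouin et al. (2023) for waves and by Wang et al. (2026) for a Rayleigh beam. The latter paper leaves nonlinear beams as an open direction. Here we consider
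$$w_{tt}-\gamma w_{xxtt}+w_{xxxx}-M(\|w_x\|^2)w_{xx}=0,\qquad 0<x<1,\ t>0, \tag{1}$$
with the boundary conditions
$$\begin{cases}w(0,t)=w_x(0,t)=w_{xx}(1,t)=0,\\ \gamma w_{xtt}(1,t)-w_{xxx}(1,t)+M(\|w_x\|^2)w_x(1,t)=\mathbb U(t).\end{cases} \tag{2}$$
The rotational inertia is $\gamma\in[0,1]$, and the Kirchhoff coefficient $M\ge0$ is nondecreasing and locally Lipschitz. The case $\gamma=1$, $M=0$ is the plant of Wang et al. (2026) with the moment input switched off. The case $\gamma=0$ is the Euler–Bernoulli beam.

Both papers on boundary velocity feedback exclude Zeno behavior by appealing to uniform continuity of the output up to a supposed accumulation time. That property needs its own proof, because every update adds a new step response to the output. For the Euler–Bernoulli beam, this response is a variant of Riemann's nondifferentiable function. We show that Hölder continuity of the response does not suffice in general, and we find the sharp condition on the gain.

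The proof counts events in terms of $L^2$ increments of the output, with a logarithmic loss. The counting uses the dyadic argument behind the embedding of $B^{1/2}_{2,1}$ into functions of finite quadratic variation (Peetre, 1976). Absorbing a logarithm through an Osgood-type argument follows Yudovich (1963) and Brezis and Gallouët (1980). The decay estimate uses the classical multiplier method (Chen et al., 1987), in the energy perturbation form of Wang et al. (2026).

Section 2 states the results. Section 3 proves the positive statements, Section 4 constructs the examples showing sharpness, and Section 5 concludes.

## 2. Main results

We write $\|\cdot\|$ for the norm of $L^2(0,1)$ or of the state space, and $|\cdot|$ for that of a real Hilbert space $U$ of inputs and outputs. Set
$$\Delta_hg=g-g(\cdot-h),\qquad [g]_a=\sup_{0<|t-t'|\le1}\frac{|g(t)-g(t')|}{|t-t'|^a}.$$

Given an output $y$ and a threshold $\epsilon$, the event-triggering mechanism is
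$$t_0=0,\qquad t_{k+1}=\inf\{t>t_k:\ |y(t)-y(t_k)|\ge\epsilon(t)\}. \tag{3}$$
The held output is $\hat y=y(t_k)$ on $[t_k,t_{k+1})$, and $N(T)=\#\{k\ge1:t_k\le T\}$.

For the beam we use the force channel of the mechanism of Wang et al. (2026):
$$y(t)=w_t(1,t),\qquad \mathbb U=-K\hat y,\qquad \epsilon(t)^2=\beta E(t)+\beta_0E(0)e^{-2\theta t}. \tag{4}$$
With $\bar M(r)=\int_0^rM$, the energy is
$$E=\tfrac12\big(\|w_t\|^2+\gamma\|w_{xt}\|^2+\|w_{xx}\|^2+\bar M(\|w_x\|^2)\big).$$
Let $\mathcal V=\{\phi\in H^2(0,1):\phi(0)=\phi'(0)=0\}$.

**Theorem 1.** *Let $K,\beta_0,\theta>0$ and $\beta\ge0$. Let the initial state $(w_0,w_1)\neq0$ satisfy $w_0\in H^4\cap\mathcal V$, $w_0''(1)=0$ and $w_1\in\mathcal V$.*

*(i) For every $\gamma\in[0,1]$, system (1)–(4) has a unique global finite-energy solution, and $y$ is continuous. For each $T$ there are $\bar N<\infty$ and $\tau_*>0$, independent of $\gamma$, such that $N(T)\le\bar N$ and $t_k-t_{k-1}\ge\tau_*$ whenever $t_k\le T$.*

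*(ii) Let $\gamma=0$, $\beta<1/(1+K^2)$ and $\delta=\frac{2K}3\big(\frac1{1+K^2}-\beta\big)$. If $\theta>\delta/2$, then*
$$E(t)\le\Big(3+\frac{2K\beta_0}{2\theta-\delta}\Big)e^{-\delta t}E(0),\qquad t\ge0.$$

**Remark 1.** With $\beta=0$, the controller needs only the tip velocity and the number $E(0)$.

Part (i) comes from a general criterion. A *modulus* is a continuous, strictly increasing, concave function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. In particular $\omega(\tau)\ge\tau$. Osgood's condition is
$$\int_0^1\frac{d\tau}{\omega(\tau)}=\infty. \tag{O}$$
A transfer function $G$ satisfies (G) if, for some $c_0>0$ and $a\in(0,1]$,
$$\|G(s)\|\le c_0\big(\omega(1/\operatorname{Re}s)+|s|^{-a}\big),\qquad \operatorname{Re}s\ge1. \tag{G}$$

A linear loop consists of (3) and
$$y(t)=f(t)+R(t)y(0)+\sum_{0<t_k\le t}R(t-t_k)\big(y(t_k)-y(t_{k-1})\big). \tag{5}$$
Here $f$ is the free response. The step response $R:\mathbb R\to\mathcal L(U)$ includes the feedback gain and vanishes on $(-\infty,0]$. The transfer function is $G(s)=s\int_0^\infty e^{-st}R(t)\,dt$.

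**Theorem 2.** *Let $\omega$ be a modulus.*

*(i) Assume (O), (G) and $[f]_a+[R]_a<\infty$. Then $N(T)<\infty$ for every $T$ and every continuous positive threshold. If $\omega(\tau)=\tau$ and $\epsilon$ is constant, then $N(T)\le\exp\exp(C(1+T))$.*

*(ii) If (O) fails, there is a scalar loop with $\epsilon\equiv1$, $[f]_{1/6}+[R]_{1/6}<\infty$ and $|G(s)|\le C\omega(1/\operatorname{Re}s)$ for $\operatorname{Re}s\ge1$, whose events accumulate in finite time.*

*(iii) For $\omega(\tau)=\tau$, there is a scalar loop with the same threshold, regularity and gain bound such that $\log\log N(T)\ge T-C$ for large $T$.*

For the nonlinear version, let $A$ be skew-adjoint on a real Hilbert space $H$. Set $H_\alpha=D(|A|^\alpha)$, with dual $H_{-\alpha}$. Let $B\in\mathcal L(U,H_{-\nu})$ with $0<\nu<1/2$, and let $K\in\mathcal L(U)$. Let $F:H\to H$ and $P:H\to U$ be Lipschitz on bounded sets. Consider mild solutions of
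$$\dot z=Az+F(z)+B\big(P(z)-K\hat y\big),\qquad y=B^*z,\qquad z(0)=z_0, \tag{6}$$
under (3), where the threshold is a continuous function of $(t,z(t))$.

**Theorem 3.** *Assume that $G(s)=B^*(s-A)^{-1}B$ satisfies (G), that (O) holds, and that $z_0\in H_{1-\nu}$. Suppose that $\|z\|\le\rho$ and $0<\epsilon_1\le\epsilon\le\epsilon_2$ on $[0,T]$ for as long as the solution exists. Then the solution exists on $[0,T]$, it is unique, and $y$ is continuous. The number of events is bounded above, and the inter-event times are bounded below by a positive constant.*

*These bounds depend only on $T,\rho,\epsilon_1,\epsilon_2,\nu,\omega,c_0,a$ and on upper bounds for $\|z_0\|_{H_{1-\nu}}$, $\|B\|$, $\|K\|$ and the Lipschitz norms of $F,P$ on the ball of radius $\rho$.*

**Remark 2.** Let $\gamma=0$ and $M=0$. The cantilever has frequencies $\lambda_n=\pi^2(n-\frac12)^2+o(1)$, and its normalized modes satisfy $\phi_n(1)^2=4$. The response of $y$ to a unit force step is therefore $4\sum\sin(\lambda_nt)/\lambda_n$. Also $\operatorname{Re}G(\sigma+i\lambda_n)\ge2/\sigma$, so $\omega(\tau)=\tau$ cannot be improved. By Theorem 2(ii), a bound with $\omega(\tau)=\tau^\alpha$, $\alpha<1$, would not by itself exclude Zeno behavior.

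**Remark 3.** For this beam the moment channel has to be switched off. A unit moment step gives
$$w_{xt}(1,t)=\sum\phi_n'(1)^2\frac{\sin\lambda_nt}{\lambda_n},\qquad \frac{\phi_n'(1)^2}{\lambda_n}\to4.$$
Test this distribution against $\chi(t)e^{-i\lambda_nt}$, with $\chi\in C_c^\infty(0,\infty)$ and $\int\chi=1$. Since the spectral gaps tend to infinity, the result tends to $2$ in modulus. By the Riemann–Lebesgue lemma, this angular velocity is not integrable on any interval, and it cannot be sampled.

## 3. Proof of main results

We begin with four auxiliary lemmas. Consider a continuous output and finitely many events satisfying
$$|y(t_k)-y(t_{k-1})|\ge\epsilon_1,\qquad |y-\hat y|\le\epsilon_2. \tag{7}$$
By continuity, the jumps of $\hat y$ have size at most $\epsilon_2$.

A *window* is a pair $m<n$ with $D=t_n-t_m\le1$. In a window, we move the time origin to $t_m$ and extend functions to negative times by their value at $0$. Put $u=\hat y-y(t_m)$, and for $\sigma\ge1$ define
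$$\|g\|_\sigma^2=\int_0^De^{-2\sigma t}|g(t)|^2dt,\qquad \{g\}_\sigma=\sup_{0<h\le1}h^{-1/2}\|\Delta_hg\|_\sigma.$$
Delays and backward averages do not increase $\|\cdot\|_\sigma$ on functions that vanish for $t<0$.

**Lemma 3.1.** *Assume (7) and (O). Suppose there are $c\ge1$ and $b\in(0,\frac12]$ such that in every window $y=f_m+v$, with $v(0)=0$ and*
$$[f_m]_b\le c(m+1),\qquad [v]_b\le c(n+1), \tag{8}$$
$$\|\Delta_hv\|_\sigma\le c\,h^{1/2}\big(\omega(1/\sigma)+(h/\sigma)^b\big)\big(\{u\}_\sigma+m+1\big) \tag{9}$$
*for $\sigma\ge c$ and $0<h\le1$. Then the number of events in $[0,T]$ is bounded in terms of $T,c,b,\epsilon_1,\epsilon_2,\omega$. For $\omega(\tau)=\tau$ the bound is $\exp\exp(C(1+T))$.*

**Proof.** Rescale so that $\epsilon_1=1$. Fix a window and set
$$Z=\sum_{m<k\le n}e^{-2\sigma t_k},\qquad \Lambda=(m+1)^{1/b}.$$

*Step 1: the events control the input.* The increment $\Delta_hu$ vanishes outside $\bigcup_{m<k\le n}[t_k,t_k+h)$, a set of weighted measure at most $hZ$. On this set, (7) and (8) give
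$$|\Delta_hu|\le|\Delta_hv|+2\epsilon_2+c(m+1)h^b\le|\Delta_hv|+C+C\Lambda h.$$
Hence $\{u\}_\sigma\le\{v\}_\sigma+CZ^{1/2}+C\Lambda$. The quantity $\{u\}_\sigma$ is finite because $u$ is a step function. For large $\sigma$, (9) allows us to absorb $\{v\}_\sigma$, and we obtain
$$\{u\}_\sigma\le C(Z^{1/2}+\Lambda). \tag{10}$$

*Step 2: the output controls the events.* Define the seminorm $Q$ by
$$Q(g)^2=\sum_{m<k\le n}e^{-2\sigma t_k}|g(t_k)-g(t_{k-1})|^2.$$
In a Hilbert space, $|x-x'|^2\le2\big|\,|x|x-|x'|x'\big|$. Since $|(|g|g)'|\le2|g||g'|$, it follows that
$$Q(g)^2\le4\|g\|_\sigma\|g'\|_\sigma\qquad(g\in H^1). \tag{11}$$

Let $h_j=2^{-j}$ and $v_j(t)=h_j^{-1}\int_{t-h_j}^tv$. Then $v_j-v_{j-1}=\frac12\Delta_{h_j}v_j$, so
$$\|v_j-v_{j-1}\|_\sigma\le\tfrac12\|\Delta_{h_j}v\|_\sigma,\qquad \|(v_j-v_{j-1})'\|_\sigma\le h_j^{-1}\|\Delta_{h_j}v\|_\sigma.$$
Also $v_0'=v=\Delta_1v$ on the window. By (11), (9) and (10),
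$$Q(v_J)\le2\sum_{j=0}^Jh_j^{-1/2}\|\Delta_{h_j}v\|_\sigma\le C\big((J+1)\omega(1/\sigma)+\sigma^{-b}\big)(Z^{1/2}+\Lambda). \tag{12}$$

By (8), we can choose $J$ with $J+1\le C\log(n+1)$ and $|v-v_J|\le1/8$. Again by (8), at most $C\Lambda$ indices satisfy $|f_m(t_k)-f_m(t_{k-1})|\ge1/4$. For every other index, (7) gives $|v_J(t_k)-v_J(t_{k-1})|\ge1/2$. Thus
$$Z\le C\Lambda+4Q(v_J)^2.$$

Suppose that
$$\omega(1/\sigma)\le\frac1{C_1\log(n+1)}, \tag{13}$$
with $C_1\ge1$ sufficiently large. Then $\sigma$ is large, and (12) gives $Q(v_J)\le\frac14(Z^{1/2}+\Lambda)$. Therefore $Z\le C\Lambda^2$, and in particular
$$(n-m)e^{-2\sigma D}\le C(m+1)^{2/b}. \tag{14}$$

*Step 3: iteration.* Fix an integer $\kappa\ge2/b+2$ and a large integer $m_0$. Put
$$m_i=m_0^{\kappa^i},\qquad \eta_i=\frac1{2\kappa C_1\log m_i},\qquad \tau_i=\omega^{-1}(\eta_i).$$
If $(m_i,m_{i+1})$ is a window, then $\sigma=1/\tau_i$ satisfies (13), and (14) gives $e^{2\sigma D}\ge m_i$. Hence
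$$t_{m_{i+1}}-t_{m_i}\ge\frac{\tau_i}{4\kappa C_1\eta_i}\ge\frac1{4\kappa^2C_1}\int_{\tau_{i+1}}^{\tau_i}\frac{d\tau}{\omega(\tau)}.$$
The last step uses $\eta_{i+1}=\eta_i/\kappa$. The inequality also holds if the pair is not a window, since $\tau_i\le\eta_i$.

Summing, we find $t_{m_i}\ge C^{-1}\int_{\tau_i}^{\tau_0}d\tau/\omega(\tau)$ whenever the event $t_{m_i}$ occurs. By (O), the right side tends to infinity. For $\omega(\tau)=\tau$ it is a positive multiple of $i$. ∎

**Lemma 3.2.** *Let $\mathbf G$ be the causal operator with transfer function $G$ satisfying (G). If $p$ vanishes for $t<0$, then for $\sigma\ge1$ and $0<h\le1$,*
$$\|\Delta_h\mathbf Gp\|_\sigma\le Ch^{1/2}\big(\omega(1/\sigma)+(h/\sigma)^{a/2}\big)\{p\}_\sigma.$$

**Proof.** Let $\lambda=(\sigma/h)^{1/2}$ and $\eta=\omega(1/\sigma)+\lambda^{-a}$. We have $|s|^{-a}\le\lambda^{-a}+\lambda^{1-a}/|s|$ and $\operatorname{Re}(1/s)>0$. Hence $G(s)/(\eta+\lambda^{1-a}/s)$ is analytic and bounded by $\sqrt2c_0$ for $\operatorname{Re}s\ge\sigma$. The Paley–Wiener theorem and causality give
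$$\|\mathbf G\Delta_hp\|_\sigma\le C\eta\|\Delta_hp\|_\sigma+C\lambda^{1-a}\Big\|\int_{t-h}^tp\,\Big\|_\sigma\le C\eta h^{1/2}\{p\}_\sigma+C\lambda^{1-a}h\|p\|_\sigma.$$
From $\|p\|_\sigma\le\|\Delta_{1/\sigma}p\|_\sigma+e^{-1}\|p\|_\sigma$ we get $\|p\|_\sigma\le2\sigma^{-1/2}\{p\}_\sigma$. Finally, $\lambda^{1-a}h\sigma^{-1/2}=\lambda^{-a}h^{1/2}$. ∎

We next work under the assumptions of Theorem 3. Let $\zeta=\mathcal S(p,q)$ solve $\dot\zeta=A\zeta+Bp+q$ with zero initial state. The following estimates use a standard argument (cf. Ammari and Tucsnak, 2001). Skew-adjointness gives
$$\operatorname{Re}\langle G(s)p,p\rangle=\operatorname{Re}s\,\|(s-A)^{-1}Bp\|^2.$$
Since $G$ is bounded for $\operatorname{Re}s\ge1$ and $A$ is normal, both $(s-A)^{-1}B$ and $B^*(s-A)^{-1}$ have norm at most $C(\operatorname{Re}s)^{-1/2}$. Thus $B^*\mathcal S(p,0)=\mathbf Gp$, and
$$\|\mathcal S(p,q)\|_\sigma\le C\sigma^{-1/2}(\|p\|_\sigma+\|q\|_\sigma),\qquad \|B^*\mathcal S(0,q)\|_\sigma\le C\sigma^{-1/2}\|q\|_\sigma. \tag{15}$$
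Using also $\frac d{dt}\frac12\|\zeta\|^2=\langle p,B^*\zeta\rangle+\langle q,\zeta\rangle$, we obtain for $t\le T$
$$\|\zeta(t)\|+\|B^*\zeta\|_{L^2(0,t)}\le C_T\big(\|p\|_{L^2(0,t)}+\|q\|_{L^2(0,t)}\big). \tag{16}$$
These estimates hold first for smooth $p,q$ vanishing near $0$. They extend by density, which also defines the output for general $p,q$. By (16) and the contraction principle, (6) with constant $\hat y$ has a unique local solution, which continues as long as it is bounded.

**Lemma 3.3.** *Put $r=1-\nu$. Let $z$ solve (6) on $[0,T']\subset[0,T]$ with $\|z\|\le\rho$. Assume that $\hat y$ starts at $B^*z_0$ and has $n$ jumps, each of size at most $\epsilon_2$. Continue $z$ to $[0,T]$ by the linear equation in which $\hat y$, $P(z)$ and $F(z)$ are frozen at time $T'$. The resulting function $\tilde z$ satisfies*
$$[\tilde z]_r+[B^*\tilde z]_{r-1/2}\le C(n+1).$$

**Proof.** Write $\tilde z=z^1+\mathcal S(p,q)$, where $p=P(z)-P(z_0)$ and $q=F(z)-F(z_0)$, both frozen after $T'$. Then $z^1$ is $e^{tA}z_0$ plus $n+1$ terms
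$$\int_0^{(t-t_k)_+}e^{\tau A}g_k\,d\tau,\qquad \|g_k\|_{H_{-\nu}}\le C.$$
By the spectral theorem, each of these functions is $r$-Hölder into $H$ and $(r-\nu)$-Hölder into $H_\nu$. Since $r-\nu>r-\frac12$, the asserted bound holds for $z^1$.

Extend $z$ and $z^1$ by $z_0$ for $t<0$. By time invariance and (16),
$$\|\Delta_hz(t)\|^2\le C(n+1)^2h^{2r}+C\int_0^t\|\Delta_hz\|^2,\qquad t\le T'.$$
Gronwall's inequality gives $[p]_r+[q]_r\le C(n+1)$. Applying (16) again, we get
$$[\mathcal S(p,q)]_r\le C(n+1),\qquad \|\Delta_hB^*\mathcal S(p,q)\|_{L^2(0,T)}\le C(n+1)h^r.$$
The vector-valued embedding $B^r_{2,\infty}\subset C^{r-1/2}$ for $\frac12<r<1$ (Simon, 1990) completes the proof. ∎

For the beam, put $\langle v,\phi\rangle_{(\gamma)}=\langle v,\phi\rangle+\gamma\langle v',\phi'\rangle$. The transfer function from the tip force to the tip velocity of the linear beam is $G_\gamma(s)=sW(1)$, where $W\in\mathcal V$ solves
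$$s^2\langle W,\phi\rangle_{(\gamma)}+\langle W'',\phi''\rangle=\overline{\phi(1)},\qquad\phi\in\mathcal V. \tag{17}$$

**Lemma 3.4.** *For $\gamma\in[0,1]$ and $\sigma=\operatorname{Re}s\ge1$, we have $|G_\gamma(s)|\le C(\sigma^{-1}+|s|^{-1/6})$ with an absolute constant $C$.*

**Proof.** The function $W$ is smooth and $W''(1)=0$. Let $\mathcal E=|s|^2\|W\|_{(\gamma)}^2+\|W''\|^2$. Taking $\phi=sW$ in (17) gives $\sigma\mathcal E\le|G_\gamma|$. Interpolation gives
$$\|W'\|\le C\mathcal E^{1/2}|s|^{-1/2},\qquad |W'(1)|\le C\mathcal E^{1/2}|s|^{-1/4}.$$

Next take $\phi=xW'$, and put $I=\langle W,xW'\rangle_{(\gamma)}$. Integration by parts yields
$$2\operatorname{Re}I=|W(1)|^2-\|W\|^2+\gamma\|W'\|^2+\gamma|W'(1)|^2,\qquad \operatorname{Re}\langle W'',(xW')''\rangle=\tfrac32\|W''\|^2.$$
Since $s^2=2\sigma s-|s|^2$, the real part of (17) implies
$$|G_\gamma|^2\le3\mathcal E+4\sigma|sI|+2|W'(1)|.$$
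Moreover $|sI|\le C\mathcal E(|s|^{-1/2}+\sqrt\gamma)$. Therefore
$$|G_\gamma|^2\le C|G_\gamma|\big(\sigma^{-1}+|s|^{-1/2}+\sqrt\gamma\big)+C|G_\gamma|^{1/2}|s|^{-1/4}.$$
This gives $|G_\gamma|\le C(\sigma^{-1}+|s|^{-1/6}+\sqrt\gamma)$, which proves the lemma when $\gamma^3|s|\le1$.

Suppose now that $\gamma^3|s|>1$. Set $\ell=\sqrt\gamma$ and
$$\phi_0=\frac{\sinh(x/\ell)}{\ell\cosh(1/\ell)},\qquad \chi=\phi_0'(0)\,xe^{-|s|x}.$$
Then $\langle W,\phi_0\rangle_{(\gamma)}=W(1)$ and $|\phi_0'(0)|\le C$. The function $\phi=\phi_0-\chi$ belongs to $\mathcal V$, and
$$\|\chi\|_{(\gamma)}\le C|s|^{-1/2},\qquad\|\phi''\|\le C|s|^{1/2},\qquad|\phi(1)|\le C|s|^{1/6}.$$
Using this $\phi$ in (17) gives $|s||G_\gamma|\le C|s|^{1/2}\mathcal E^{1/2}+C|s|^{1/6}$. As $\mathcal E\le|G_\gamma|$, we obtain $|G_\gamma|\le C|s|^{-5/6}$. ∎

We can now prove the positive results.

**Proof of Theorem 2(i).** Equations (3) and (5) determine $y$ and the events recursively, and (7) holds on $[0,T]$. In a window, let $v=\mathbf Gu$ be the part of the sum in (5) with $k>m$, and put $f_m=y-v$. The Hölder bounds on $f$ and $R$ give (8), and Lemma 3.2 gives (9), with $b=a/2$. Lemma 3.1 applies. For a constant threshold, its constants do not depend on $T$. ∎

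**Proof of Theorem 3.** Lemma 3.3 shows that $y$ is continuous as long as finitely many events have occurred. The solution and the strictly increasing events are therefore determined recursively. It remains to verify (8) and (9). We take $b=\min\{a/2,r-\frac12\}$.

Given a window, let $\tilde z$ be the continuation frozen at $t_m$. Put $f_m=B^*\tilde z$, $\zeta=z-\tilde z$ and $v=B^*\zeta$. Lemma 3.3 gives (8). In the time of the window,
$$\zeta=\mathcal S(p-Ku,q),\qquad p=P(z)-P(z(t_m)),\qquad q=F(z)-F(z(t_m)).$$
Let $X_h=\|\Delta_hp\|_\sigma+\|\Delta_hq\|_\sigma$. The Lipschitz bounds, Lemma 3.3 and (15) imply
$$X_h\le C\|\Delta_h\zeta\|_\sigma+C(m+1)h^r\le C\sigma^{-1/2}\big(\|\Delta_hu\|_\sigma+X_h\big)+C(m+1)h^r.$$
For large $\sigma$, it follows that
$$X_h\le C\sigma^{-1/2}h^{1/2}\{u\}_\sigma+C(m+1)h^r.$$

In particular $\{p-Ku\}_\sigma\le C(\{u\}_\sigma+m+1)$. By Lemma 3.2, $\mathbf G(p-Ku)$ satisfies (9). For the other part of $v$, (15) gives
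$$\|\Delta_hB^*\mathcal S(0,q)\|_\sigma\le Ch^{1/2}\big(\sigma^{-1}\{u\}_\sigma+\sigma^{-1/2}h^{r-1/2}(m+1)\big).$$
This is also of the form (9), since $\sigma^{-1}\le\omega(1/\sigma)$.

Lemma 3.1 now bounds the number of events by some $\bar N$, so the solution reaches $T$. Lemma 3.3 then gives $[y]_{r-1/2}\le C(\bar N+1)$, which bounds the inter-event times from below. ∎

**Proof of Theorem 1.** (i) Let $H$ be the product of $\mathcal V$ and its completion under $\|\cdot\|_{(\gamma)}$, with $\|(w,v)\|^2=\|w''\|^2+\|v\|_{(\gamma)}^2$. Let $A$ be the skew-adjoint generator of the free linear beam. Abbreviating $M=M(\|w_x\|^2)$, the weak form of (1)–(2) is
$$\langle w_{tt},\phi\rangle_{(\gamma)}+\langle w_{xx},\phi''\rangle=M\langle w_{xx},\phi\rangle+\big(\mathbb U-Mw_x(1)\big)\phi(1),\qquad\phi\in\mathcal V.$$
This is (6) with $z=(w,w_t)$, $B^*(w,v)=v(1)$ and $P(z)=-Mw_x(1)$, where $F$ represents the first term on the right. The Lipschitz bounds for $F$ and $P$ are uniform in $\gamma$.

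For $z=(w,v)\in D(A)$,
$$|v(1)|\le C\|v\|^{3/4}\|v''\|^{1/4}\le C\|z\|^{3/4}\|Az\|^{1/4}.$$
A dyadic spectral decomposition shows that $B$ is bounded into $H_{-1/3}$, uniformly in $\gamma$. The identity
$$\langle w_0'',\phi''\rangle=\langle w_0'''',\phi\rangle-w_0'''(1)\phi(1)$$
then bounds $Az_0$ in $H_{-1/3}$, and hence $z_0$ in $H_{2/3}$, uniformly in $\gamma$. Lemma 3.4 gives (G) with $\omega(\tau)=\tau$.

We use the energy identity, the identity $\frac d{dt}\frac12\|w_x\|^2=w_x(1)y-\langle w_{xx},w_t\rangle$, and the multiplier identity below. Each holds for smooth solutions of the forced linear beam and extends, in integrated form, by density and (16). With $e=y-\hat y$, the first two give
$$\dot E=\mathbb Uy=-Ky^2+Key\le-\tfrac K2y^2+\tfrac K2e^2. \tag{18}$$
Since $e^2\le\epsilon^2$, Gronwall's inequality bounds $E$ on $[0,T]$. The initial energy is bounded above and away from zero uniformly in $\gamma$, so the same holds for the threshold on $[0,T]$. Theorem 3 proves (i).

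(ii) Let $\gamma=0$ and $\varrho=\int_0^1xw_tw_x\,dx$, so that $|\varrho|\le E$. The multiplier $xw_x$ gives
$$\dot\varrho=\tfrac12y^2-\tfrac12\|w_t\|^2-\tfrac32\|w_{xx}\|^2-\tfrac M2\|w_x\|^2-\tfrac M2w_x(1)^2+\mathbb Uw_x(1).$$
We have $\bar M(\xi)\le\xi M(\xi)$ for $\xi\ge0$, and $\mathbb Uw_x(1)\le\|w_{xx}\|^2+\mathbb U^2/4$. Hence
$$\dot\varrho\le-E+\tfrac12y^2+\tfrac{K^2}2(y^2+e^2).$$

Take $\lambda=K/(1+K^2)\le\frac12$ and $V=E+\lambda\varrho$. Then $\frac12E\le V\le\frac32E$. Adding (18), the terms in $y^2$ cancel, and
$$\dot V\le-\lambda E+Ke^2\le-\delta V+K\beta_0E(0)e^{-2\theta t}.$$
Integration proves (ii). ∎

## 4. Examples with Zeno behavior and rapid event growth

We prove Theorem 2(ii) and (iii) with one construction. The events come in bursts. The $j$-th part of the step response turns the $j$-th burst into a burst with about $3/2$ times as many events. Its gain is only $O(1/j)$, because its spikes are spread over $j$ frequency scales.

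**Delays.** Put $\tau_j=\omega^{-1}(1/j)$. By concavity, $j\tau_j$ is nonincreasing. Summation by parts shows that $\sum\tau_j<\infty$ exactly when (O) fails. Define
$$d_j=j^{-2}\Big(1+\sum_{i\le j}i\tau_i\Big).$$
Then
$$d_j\ge\max\{\tau_j,j^{-2}\},\qquad \frac{j^2}{(j+1)^2}\le\frac{d_{j+1}}{d_j}\le\frac j{j+1}, \tag{19}$$
and $\sum d_j<\infty$ if (O) fails.

**The step response.** Fix a large $j_0$. All filters and bursts below have index at least $j_0$. Set
$$h_j=3^{-j},\qquad N_j=\lceil(3/2)^j\rceil,\qquad L_j=3N_j+N_{j+1}-2,$$
$$\psi_j(t)=\frac1j\sum_{l=0}^{j-1}\big(1-2^l|t|/h_{j+1}\big)_+.$$
The spike $\psi_j$ is positive exactly on $(-h_{j+1},h_{j+1})$ and reaches its maximum $1$ only at $0$.

For $0\le m<3L_j$, let $\alpha_m=\frac12,0,-\frac12$ according as $m\equiv0,1,2\pmod3$. Let $\alpha_m=0$ for all other $m$. Define
$$R_j(t)=\frac1{N_j}\sum_m\alpha_m\psi_j(t-d_j-h_{j+1}-mh_j),\qquad R=\sum_jR_j.$$
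Then $R_j$ is the restriction to $[d_j,d_j+3L_jh_j]$ of a $3h_j$-periodic function $\Pi_j$, and
$$|\Pi_j|\le\frac1{2N_j},\qquad\|R_j'\|_\infty\le C4^j,\qquad\operatorname{Var}(R_j')\le C6^j. \tag{20}$$
Use $[g]_{1/6}\le2\|g\|_\infty^{5/6}\|g'\|_\infty^{1/6}$. Since $(2/3)^5\cdot6<1$, we get $[R]_{1/6}<\infty$.

**The gain.** Let $\sigma=\operatorname{Re}s\ge1$ and $\xi_j=e^{-sh_j}$. The part of $G$ due to $R_j$ is
$$e^{-sd_j}\,\frac{(1+\xi_j)(1-\xi_j^{3L_j})}{2N_j(1+\xi_j+\xi_j^2)}\,\Psi_j(s),$$
where $\Psi_j$ is the Laplace transform of $\psi_j'(\cdot-h_{j+1})$. With $x_l=2^{-l}h_{j+1}|s|$, on the imaginary axis we have
$$|\Psi_j(s)|\le j^{-1}\sum_l\min\{x_l,4/x_l\}\le C/j.$$
The maximum principle extends the bound $C/j$ to the right half-plane. The middle factor is always at most $L_j/N_j\le5$ in modulus.

Call $j$ *resonant* if $|1+\xi_j+\xi_j^2|\le N_j^{-1/2}$. For nonresonant $j$, the middle factor is at most $2N_j^{-1/2}$. If $j$ is resonant, then $|\xi_j^3-1|\le2N_j^{-1/2}$. Since $\xi_{j-l}=\xi_j^{3^l}$, for $1\le l\le j/6$ we obtain
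$$|\xi_{j-l}-1|\le3^lN_j^{-1/2}\le(8/9)^{j/6}\le\tfrac12.$$
These indices $j-l$ are not resonant. Consecutive resonant indices therefore have ratio at least $6/5$.

Put $\rho=1/\omega(1/\sigma)$. For $j\le\rho$, concavity gives $\sigma d_j\ge\sigma\tau_j\ge\rho/j$. Hence, for every $j$,
$$j^{-1}e^{-\sigma d_j}\le\min\{1/j,\ j/\rho^2\}\le1/\rho.$$
Over the resonant indices, the middle expression sums to at most $C/\rho$. Over the others, we use $\sum N_j^{-1/2}<\infty$. Thus $|G(s)|\le C\omega(1/\sigma)$.

**The bursts.** Let $T_{j_0}=1$ and $T_{j+1}=T_j+d_j+h_{j+1}+(9N_j-6)h_j$. The intended jumps of $\hat y$ are the atoms of
$$\mu_j=\sum_{k=0}^{N_j-1}\big(\delta_{T_j+9kh_j}-\delta_{T_j+(9k+1)h_j}\big).$$
Their primitives $u_j$ take the values $0$ and $1$. They are supported in disjoint intervals of length $O(2^{-j})$. We examine the responses $R_j*\mu_i$ in three cases.

*Case $i=j$.* The response is a sum of spikes with disjoint supports:
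$$R_j*\mu_j=\sum_nb_n\psi_j(\cdot-T_j-d_j-h_{j+1}-nh_j),\qquad b_n=\frac1{N_j}\sum_{k=0}^{N_j-1}(\alpha_{n-9k}-\alpha_{n-9k-1}).$$
We have $b_n=1$ exactly for the $N_{j+1}$ multiples of $3$ in $[9N_j-6,\,3L_j-3]$. Otherwise $|b_n|<1$.

Apply the mechanism with $\epsilon=1$ to this signal, starting from $\hat y=0$. Each unit spike triggers once at its peak and once at the right end of its support. The other spikes do not trigger. The resulting jumps are exactly $\mu_{j+1}$.

*Case $i=j+1$.* The positive atoms of $\mu_{j+1}$ have spacing $3h_j$, as do the negative ones. With $t'=t-T_{j+1}$, it follows that
$$(R_j*\mu_{j+1})(t)=k_1(t)\Pi_j(t')-k_2(t)\Pi_j(t'-h_{j+1}),\qquad 0\le k_1,k_2\le N_{j+1}.$$
The two values of $\Pi_j$ never have opposite signs. This echo is therefore bounded by $N_{j+1}/(2N_j)<1$.

The echo is supported within $O(2^{-j})$ of $T_{j+1}+d_j$, while $R_j*\mu_j$ is supported within $O(2^{-j})$ of $T_{j+1}$. By (19), for large $j$,
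$$d_{j+1}+\tfrac12j^{-3}\le d_j\le d_{j+1}+d_{j+2}-\tfrac12j^{-3}.$$
The echo thus lies strictly between the supports of $R_{j+1}*\mu_{j+1}$ and $R_{j+2}*\mu_{j+2}$.

*All other $i$.* Put $\chi_j=\sum_{i\ne j,j+1}R_j*\mu_i$.

- If $i<j$, the atoms of $\mu_i$ alternate in sign and differ by multiples of $3h_j$. Hence $|R_j*\mu_i|\le1/(2N_j)$.
- If $i\ge j+2$, the period $9h_i$ divides $h_j$. Thus $\Delta_{2h_j}u_i$ is bounded by $1$ and vanishes outside two intervals of length $2h_j$. Any sum of its distinct translates by multiples of $3h_j$ is bounded by $2$. Since $\|\psi_j'\|_{L^1}=2$, we get $|R_j*\mu_i|\le2/N_j$.
- If $i>3j$, we use instead $|R_j*\mu_i|\le\|R_j'\|_\infty\|u_i\|_{L^1}\le C4^j2^{-i}$.

Together these give $\|\chi_j\|_\infty\le Cj(2/3)^j$. Also, $\chi_j$ is the convolution of $R_j'$ with a function bounded by $1$, so (20) gives $\|\chi_j'\|_\infty\le C6^j$. As before, $\sum_j[\chi_j]_{1/6}<\infty$.

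**Proof of Theorem 2(ii) and (iii).** Define
$$f_0=\sum_{k=0}^{N_{j_0}-1}\psi_{j_0-1}(\cdot-T_{j_0}-9kh_{j_0}),\qquad f=f_0-\sum_j\chi_j.$$
Then $[f]_{1/6}<\infty$ and $f(0)=0$. On $[0,\lim T_j)$, consider
$$Y=f+R*\sum_i\mu_i=f_0+\sum_j\big(R_j*\mu_j+R_j*\mu_{j+1}\big).$$
The terms on the right have disjoint supports. The signal $f_0$ triggers $\mu_{j_0}$, each $R_j*\mu_j$ triggers $\mu_{j+1}$, and the echoes trigger nothing. Thus $Y$ solves (3) and (5). It is the unique solution, because these equations determine the output recursively.

If (O) fails, then $\lim T_j<\infty$, which proves (ii). If $\omega(\tau)=\tau$, then $d_j=(j+1)/j^2$ and $T_j=\log j+O(1)$. Since $N(T_{j+1})\ge(3/2)^j$, statement (iii) follows. ∎

## 5. Conclusion

For loops with Hölder responses, a positive threshold and a gain bound (G), Osgood's condition is the exact criterion for excluding Zeno behavior throughout the class. The Euler–Bernoulli beam meets it with $\omega(\tau)=\tau$. This yields Zeno-free exponential stabilization by a sampled tip force, including for Kirchhoff nonlinearities.

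For $\gamma>0$ we have treated only the force input, and we claim no decay. The examples of Section 4 are not constructed from collocated systems. Whether Osgood's condition remains necessary in that smaller class, and how fast the number of events grows for the beam itself, remain open.
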